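\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hi}{\mathcal{H}}
\newcommand{\la}{\lambda}
\newcommand{\be}{\beta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Forward-backward-forward dynamics beyond Tseng's step-size bound\\ for bilevel equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the penalized forward-backward-forward (FBF) dynamics converges, without averaging, for monotone equilibrium problems under a bilinear saddle point constraint. For a step $\la$ of bounded variation and a penalty $\be\uparrow\infty$, it converges over all unconstrained bilinear games in finite dimension if and only if $\int\la^2=\infty$ and $\int\la/\be<\infty$. Tseng's bound $\la\be L<1$ must therefore be violated. With such parameters and a given polyhedral game, it converges for every upper level if and only if the saddle set has at most one direction in the range of the coupling operator. An explicit relaxed algorithm obeys the same criteria. Finally, one auxiliary variable removes the geometric obstruction. This gives a single-loop method whose iterates converge for every semialgebraic monotone Lipschitz lower level, and weakly in Hilbert spaces under a H\"older error bound. No Fitzpatrick condition is needed.
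\end{abstract}

\section{Introduction}\label{sec1}

Throughout, $K$ is a non-empty closed convex subset of a real Hilbert space $\hi$. A bifunction $f:K\times K\to\R$ defines an equilibrium problem \cite{BO}, whose solution set is
$$S_f=\{x\in K: f(x,y)\ge0,\ \forall y\in K\}.$$
A second bifunction $g$ selects among these solutions through the bilevel equilibrium problem (BEP)
\begin{equation}\label{bep}
\text{find } x\in S_f \text{ with } g(x,y)\ge 0,\ \forall y\in S_f .
\end{equation}
We write $S$ for its solution set and consider only problems with $S\ne\emptyset$. The lower level will be $f(x,y)=\ip{Bx}{y-x}$, where $B:\hi\to\hi$ is monotone and $L$-Lipschitz, $L>0$.

Problem \eqref{bep} goes back to Chadli et al. \cite{CCR}. Moudafi \cite{Mo} and Chbani and Riahi \cite{CR} treated it by proximal methods. Following Attouch and Czarnecki \cite{AC} and Bo\c{t} and Csetnek \cite{BC}, a penalty method with step $\la$ and penalty $\be$ is usually analyzed under the Fitzpatrick condition
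\begin{equation}\label{fitz}
\int_0^\infty\la(t)\be(t)\sup_{y\in K}\Big\{\frac{\ip{p}{y-u}}{\be(t)}+f(y,u)\Big\}\,dt<\infty,\quad\forall u\in S_f,\ p\in N_{S_f}(u),
\end{equation}
or a discrete version of it. Under conditions of this type, Bo\c{t} et al. \cite{BCH1,BCH2} proved convergence of the iterates of explicit methods when the upper level is a convex minimization. For a merely monotone upper level, the single-loop methods of Bo\c{t} and Csetnek \cite{BC}, Dvurechensky et al. \cite{DMSS} and, most recently, Bo\c{t} et al. \cite{BCCH} give convergence of weighted averages. Double-loop methods on bounded domains are studied in \cite{MS,CMS}.

Mittal, Gautam and Vetrivel \cite{MGV} adapted Tseng's method \cite{Ts} and its continuous form \cite{BB} to the BEP. Their dynamical system is
\begin{equation}\label{dyn}
\begin{cases}
y(t)=J^g_{\la(t)}\big(x(t)-\la(t)\be(t)Bx(t)\big),\\
\dot x(t)=y(t)-x(t)+\la(t)\be(t)\big(Bx(t)-By(t)\big),
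\end{cases}
\end{equation}
where $J^g_\la$ is the resolvent of $g$, and their application is a bilinear saddle point constraint. Besides \eqref{fitz}, their convergence theorems require
$$\text{(I)}\quad\limsup\la\be L<1,\qquad\qquad\text{(II)}\quad\liminf\la>0\ \text{ and }\ \be\to\infty.$$
These two requirements cannot hold together. Which of them should be given up? One expects to keep Tseng's bound (I) and let the step vanish, as in \cite{BC}. For bilinear saddle point constraints the answer is the opposite. We prove the following for $\la$ of bounded variation and $\be\uparrow\infty$.
\begin{enumerate}
\item System \eqref{dyn} converges for all upper levels over all finite-dimensional unconstrained bilinear games if and only if
\begin{equation}\label{sharp}
\int_0^\infty\la^2\,dt=\infty\quad\text{and}\quad\int_0^\infty\frac{\la}{\be}\,dt<\infty .
\end{equation}
This is compatible with (II), but it forces $\la\be$ to be unbounded. One problem in $\R^5$ defeats all parameters satisfying (I).
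\item Assume \eqref{sharp}, and let $Bx=Qx+q$ with $Q$ skew and $K$ a polyhedron. Then \eqref{dyn} converges for all upper levels if and only if
$$\dim\big(\spn(S_f-S_f)\cap\ran Q\big)\le1 .$$
There is also a Hilbert space version, for general convex $K$, in both continuous and discrete time.
\item With one auxiliary variable, the discrete method converges without a dimension condition and without linearity of $B$. It uses one resolvent and two evaluations of $B$ per iteration. The choice $\la_n=1/n$, $\be_n=n/(2L)$ works for all semialgebraic $K$ and $B$.
\end{enumerate}
The upper level is merely monotone and may be nonsmooth. We do assume that it is defined on a neighbourhood of $K$ (Definition \ref{regular}), which replaces the qualification conditions of \cite{MGV}. Compared with \cite{BC,DMSS,BCCH}, we obtain convergence of the iterates themselves, though without rates. We also do not use \eqref{fitz}, which fails for every unconstrained bilinear game with $Q\neq0$.

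Several ingredients have precedents. For single-level problems, a skew linear term is known to impose no bound on the resolvent step once the correction is suitably relaxed \cite{ST,LP,Gi}. The first condition in \eqref{sharp} is the analogue of the Br\'ezis--Lions condition for the proximal point method \cite{BL}. Comparison with a path of finite length goes back to Attouch and Cominetti \cite{ACo}. Our auxiliary variable is of the same kind as the heavy anchor of Gadjov and Pavel \cite{GP} and the smoothed proximal centre of Zhang and Luo \cite{ZL}, both introduced for single-level problems.

The paper is arranged as follows. Section \ref{sec2} contains definitions and auxiliary lemmas. Section \ref{sec3} establishes a convergence principle and applies it to two algorithms. Section \ref{sec4} treats the dynamical system. Section \ref{sec5} gives the classification for bilinear saddle point problems, with examples.

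\section{Preliminaries}\label{sec2}

We use standard facts on monotone operators from \cite{BaC}. The normal cone of a closed convex set $E$ is $N_E$, and the projection onto it is $P_E$. The resolvent $J^g_\la x$ is the point $z\in K$ with $\la g(z,y)+\ip{z-x}{y-z}\ge0$ for all $y\in K$. Put
$$F=B+N_K,\qquad C=S_f=F^{-1}(0).$$
The operator $F$ is maximally monotone, and $J^f_\be=(I+\be F)^{-1}$.

\begin{definition}\label{regular}
The bifunction $g$ is \emph{regular} if it extends to $K'\times K'$, for a closed convex set $K'$ with $K\subset\operatorname{int}K'$, so that for all $x,y,z\in K'$:
\begin{enumerate}
\item[(i)] $g(x,x)=0$ and $g(x,y)+g(y,x)\le0$;
\item[(ii)] $g(x,\cdot)$ is convex and lower semicontinuous, and $\limsup_{t\downarrow0}g(x+t(z-x),y)\le g(x,y)$;
\item[(iii)] the operator given on $K'$ by $Ax=\{a: g(x,y)\ge\ip{a}{y-x},\ \forall y\in K'\}$, and empty elsewhere, is bounded on bounded subsets of $K$.
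\end{enumerate}
\end{definition}

Under (i) and (ii), $A$ is maximally monotone \cite{TTT}. Since $g(x,\cdot)$ is continuous on $\operatorname{int}K'$, the operator $A$ is non-empty valued and locally bounded there. Hence (iii) is automatic in finite dimension. For example, $g(x,y)=\ip{Gx}{y-x}+\psi(y)-\psi(x)$ is regular if $G:\R^d\to\R^d$ is monotone and continuous and $\psi:\R^d\to\R$ is convex. From now on $g$ is regular.

\begin{lemma}\label{lemA}
We have $J^g_\la=(I+\la(A+N_K))^{-1}$ and $S=(A+N_C)^{-1}(0)$. A point $u\in C$ belongs to $S$ if and only if
\begin{equation}\label{minty}
\ip{a}{c-u}\ge0,\quad\forall c\in C,\ a\in Ac .
\end{equation}
Moreover, for each $u\in K$ there are $r,m>0$ such that
\begin{equation}\label{interior}
r\|a\|\le\ip{a}{y-u}+m(\|y-u\|+r)\quad\text{whenever }a\in Ay .
\end{equation}
\end{lemma}
\begin{proof}
The two identities follow from the subdifferential sum rule, because $g(x,\cdot)$ is continuous at every point of $K$. By Rockafellar's sum theorem $A+N_C$ is maximally monotone, which gives the characterization \eqref{minty}. Finally, let $A$ be non-empty valued and bounded by $m$ on the closed ball of centre $u$ and radius $r$. For $\|h\|\le r$, monotonicity gives $\ip{a}{y-u-h}\ge-m(\|y-u\|+r)$. Maximizing $\ip ah$ proves \eqref{interior}.
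\end{proof}

\begin{lemma}[Opial \cite{Op}]\label{opial}
Let $x:[0,\infty)\to\hi$. Suppose that $\lim_{s\to\infty}\|x(s)-u\|$ exists for all $u\in S$, and that all weak sequential cluster points of $x$ at infinity lie in $S$. Then $x(s)$ converges weakly to a point of $S$.
\end{lemma}

The next notion takes the place of \eqref{fitz}.

\begin{definition}
The lower level has \emph{order} $\theta\in(0,1]$ if, as $\be\to\infty$, we have $J^f_\be\to P_C$ uniformly on bounded sets and $\|J^f_\be z-P_Cz\|=O(\be^{-\theta})$ for each $z\in\hi$.
\end{definition}

\begin{lemma}\label{order}
\begin{enumerate}
\item[(i)] Let $\alpha\in(0,1]$. Suppose that for every $R>0$ there is $m_R$ such that $\dist(y,C)\le m_R\|b\|^\alpha$ whenever $b\in Fy$ and $\|y\|,\|b\|\le R$. Then the lower level has order $\alpha/2$.
\item[(ii)] If $\hi=\R^d$ and $K,B$ are semialgebraic, it has order $\theta$ for some $\theta>0$.
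\item[(iii)] If $\hi=\R^d$, $K$ is a polyhedron and $B$ is affine, it has order $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u=P_Cz$ and $v=J^f_\be z$. Then $b=(z-v)/\be\in Fv$, so $\ip{z-v}{v-u}\ge0$. It follows that
$$\|b\|\le\|z-u\|/\be,\qquad \|v-u\|^2\le\ip{z-u}{v-u}\le\|z-u\|\dist(v,C).$$
This proves (i). In finite dimension, these inequalities and the closedness of the graph of $F$ always give uniform convergence on bounded sets.

For (ii), the function $\psi(z,\varepsilon)=\|J^f_{1/\varepsilon}z-P_Cz\|$ is semialgebraic by the Tarski--Seidenberg theorem \cite{BCR}. For each $z$, the graph of $\psi(z,\cdot)$ therefore lies in the zero set of a non-zero polynomial in two variables, of degree at most some $N$ independent of $z$. Near $0$, this function is a Puiseux series with denominator at most $N$. It tends to $0$, so it is $O(\varepsilon^{1/N})$.

For (iii), let $E$ be a face of $K$ and $\varepsilon>0$. There is a unique $y_E(\varepsilon)$ in the affine hull of $E$ such that $\varepsilon(y_E-z)+By_E$ is orthogonal to $E-E$. By Cramer's rule it is rational in $\varepsilon$. We have $J^f_{1/\varepsilon}z=y_E(\varepsilon)$ whenever $J^f_{1/\varepsilon}z$ lies in the relative interior of $E$. If this happens for arbitrarily small $\varepsilon$, then $y_E$ has no pole at $0$ and $y_E(0)=P_Cz$. Thus $y_E(\varepsilon)-P_Cz=O(\varepsilon)$. There are finitely many faces, so (iii) follows.
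\end{proof}

\begin{lemma}\label{path}
Let the lower level have order $\theta$.
\begin{enumerate}
\item[(i)] For each $z$, the curve $\be\mapsto J^f_\be z$ is locally Lipschitz and has finite length on $[1,\infty)$.
\item[(ii)] If $\{y_k\}$ is bounded, $b_k\in Fy_k$ and $b_k\to0$, then $\dist(y_k,C)\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $p_\be=z-J^f_\be z$. For $\be<\be'$, monotonicity gives $\ip{p_{\be'}/\be'-p_\be/\be}{p_\be-p_{\be'}}\ge0$. Hence
$$\|p_{\be'}-p_\be\|^2\le\Big(\frac{\be'}{\be}-1\Big)\ip{p_\be}{p_{\be'}-p_\be}\le\frac12\Big(\frac{\be'}{\be}-1\Big)\big(\|p_{\be'}\|^2-\|p_\be\|^2\big).$$
So the curve is locally Lipschitz and $\|p_\be\|$ increases to $\|z-P_Cz\|$. Apply the Cauchy--Schwarz inequality over a partition of $[2^j,2^{j+1}]$. The length on that interval is at most $(\|z-P_Cz\|^2-\|p_{2^j}\|^2)^{1/2}=O(2^{-j\theta/2})$, which is summable in $j$.

For (ii), choose $\be_k\to\infty$ with $\be_kb_k\to0$. Then $y_k=J^f_{\be_k}(y_k+\be_kb_k)$, and uniform convergence applies.
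\end{proof}

\begin{definition}
The lower level is \emph{bilinear} if $Bx=Qx+q$, where $Q$ is linear, $Q^*=-Q$ and $\|Q\|\le L$. Its \emph{coupled dimension} is
$$\nu=\sup_{c\in C}\ \dim\big(C\cap(c+(\ker Q)^\perp)\big).$$
\end{definition}

In finite dimension, taking $c$ in the relative interior of $C$ gives $\nu=\dim(\spn(C-C)\cap\ran Q)$.

\begin{lemma}\label{skew}
Let the lower level be bilinear and $\la,\be>0$. Set $W=I-\la\be Q$ and
$$y=J^g_\la(x-\la\be Bx),\qquad h(x)=y-x+\la\be(Bx-By)=-W(x-y).$$
Then $y$ is the unique point with $W(x-y)\in\la(A+\be F)y$. Moreover, $-h$ is $(1+\la^2\be^2L^2)^{-1}$-cocoercive. In particular, if $0<\rho(1+\la^2\be^2L^2)<1$, then $I+\rho h$ is a nonexpansive homeomorphism of $\hi$.
\end{lemma}
\begin{proof}
The point $y$ is characterized by $x-\la\be Bx-y\in\la(A+N_K)y$. Adding $\la\be By$ gives the first claim. Since $Q$ is skew,
\begin{equation}\label{W}
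\ip{We}{e}=\|e\|^2,\qquad\|We\|^2=\|e\|^2+\la^2\be^2\|Qe\|^2 .
\end{equation}
Put $e=x-y$ and $w=We$, and let $\Delta$ denote the difference between the values at two points. Monotonicity of $A+\be F$ gives
$$\ip{\Delta w}{\Delta x}=\ip{\Delta w}{\Delta y}+\|\Delta e\|^2\ge\frac{\|\Delta w\|^2}{1+\la^2\be^2L^2}.$$
This is the cocoercivity. It makes $I+\rho h$ nonexpansive and $\rho h$ a strict contraction.
\end{proof}

\section{Forward-backward-forward method from discrete perspective}\label{sec3}

In this section $\{\la_n\}$ and $\{\be_n\}$ are positive, and $\{\be_n\}$ is nondecreasing with limit $\infty$. For the first algorithm we also assume $\sum_n|\la_{n+1}-\la_n|<\infty$.

\begin{algo}[Relaxed FBF algorithm]\label{alg1}
Choose $x_1\in\hi$ and $\rho_n>0$. For $n\ge1$, compute
$$y_n=J^g_{\la_n}(x_n-\la_n\be_nBx_n),\qquad x_{n+1}=x_n+\rho_n\big(y_n-x_n+\la_n\be_n(Bx_n-By_n)\big).$$
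\end{algo}

For $\rho_n=1$ this is the iteration of \cite{MGV}. We shall view the iterates as a curve in the time $s=\sum\rho_n\la_n$. This lets one argument serve for all the methods in the paper.

\subsection{A convergence principle}

In this subsection $B$ need not be affine, and a prime denotes $d/ds$. Let the lower level have order $\theta$. Let $\be:[0,\infty)\to(0,\infty)$ be nondecreasing with $\int_0^\infty\be^{-\theta}ds<\infty$. We assume that $\be$ is either locally absolutely continuous or a step function with locally finitely many jumps.

\begin{definition}\label{adm}
Let $x:[0,\infty)\to\hi$ be locally absolutely continuous and $y:[0,\infty)\to K$ measurable. The pair $(x,y)$ is \emph{dissipative} if there are a locally integrable $D\ge0$, a locally absolutely continuous $\varphi\ge0$ and a constant $\kappa$ such that, almost everywhere,
$$-x'\in(A+\be F)y,\qquad\ip{x'}{y-x}\ge D+\varphi',\qquad\|x-y\|^2\le\kappa D,$$
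and $\varphi(s)\le\kappa\int_s^\infty D$ for all $s$.
\end{definition}

The function $\varphi$ accounts for interpolation, and is zero for the dynamical system.

\begin{proposition}\label{fejer}
If $(x,y)$ is dissipative, then $\int_0^\infty D<\infty$ and $\lim_{s\to\infty}\|x(s)-u\|$ exists for every $u\in S$.
\end{proposition}
\begin{proof}
Take $p\in N_C(u)$ with $-p\in Au$. Set $v(s)=J^f_{\be(s)}(u+p)$ and $\delta=\|v-u\|$. Since $P_C(u+p)=u$, the function $\delta$ is integrable and tends to $0$. We work with $s$ so large that $\delta\le r$, where $r$ comes from \eqref{interior}. Below, $\kappa_i$ denotes a constant.

Write $-x'=a+\be b$ with $a\in Ay$ and $b\in Fy$. By \eqref{interior} and the inequality $\ip{a+p}{y-u}\ge0$,
\begin{align*}
\ip{a}{y-v}&\ge\Big(1-\frac\delta r\Big)\ip{a}{y-u}-\frac{m\delta}{r}(\|y-u\|+r)\\
&\ge-\ip{p}{y-u}-\kappa_1\delta(1+\|y-u\|).
\end{align*}
Since $u+p-v\in\be Fv$, we also have
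$$\be\ip{b}{y-v}\ge\ip{u+p-v}{y-v}\ge\ip{p}{y-u}-\delta(\|p\|+\|y-u\|).$$
Adding gives $\ip{x'}{y-v}\le\kappa_2\delta(1+\|y-u\|)$. Now $\|y-u\|\le\sqrt{\kappa D}+\|x-v\|+r$, so Young's inequality yields
\begin{equation}\label{energy}
\ip{x'}{x-v}+\varphi'\le-\tfrac12D+\kappa_3\delta(1+\|x-v\|).
\end{equation}

Let $\Lambda=(1+\|x-v\|^2+2\varphi)^{1/2}$. Let $\ell(s)$ be the length of the resolvent curve of $u+p$ over the parameter interval $[\be(s),\infty)$. It is finite by Lemma \ref{path}. Between jumps of $\be$ we have $\|v'\|\le-\ell'$, and \eqref{energy} gives
$$(\Lambda+\ell)'\le-\frac{D}{2\Lambda}+2\kappa_3\delta .$$
At a jump, $\Lambda+\ell$ does not increase. Hence $\Lambda$ has a finite limit and $D$ is integrable. It follows that $\varphi\to0$. As $v\to u$, the proof is complete.
\end{proof}

To identify cluster points, fix an orthogonal projection $P$ onto a closed subspace of $\hi$. Call a sequence $\sigma_k\to\infty$ \emph{quiet} if
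$$\lim_{k\to\infty}\int_{\sigma_k-T}^{\sigma_k+T}\Big(\|Px'\|+\frac{\|x'\|}{\be}\Big)ds=0,\quad\forall T>0 .$$
Near such times only the component $Px$ is forced to be almost stationary. The next result shows that one uncontrolled direction in $C$ does no harm.

\begin{proposition}\label{cluster}
Let $(x,y)$ be dissipative. Suppose that $C\cap(c+\ker P)$ is contained in a line for every $c\in C$. If $\{\sigma_k\}$ is quiet and $x(\sigma_k)\rightharpoonup\bar x$, then $\bar x\in S$.
\end{proposition}
\begin{proof}
By Proposition \ref{fejer}, $x$ is bounded, $\varphi\to0$ and $\int_{\sigma_k-T}^{\sigma_k+T}\|x-y\|\to0$ for each $T$. For $c\in C$ and $a_c\in Ac$, put $E_c=\frac12\|x-c\|^2+\varphi$. Since $a_c\in(A+\be F)c$, monotonicity gives
\begin{equation}\label{test}
E_c'\le\ip{x'}{y-c}\le-\ip{a_c}{x-c}+\|a_c\|\,\|x-y\|.
\end{equation}

\textbf{Step 1: $\dist(x(\sigma_k+\tau),C)\to0$ for each fixed $\tau$.}
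A translate of a quiet sequence is quiet, so we may take $\tau=0$. Fix $\varepsilon>0$. Choose $t_k\in[\sigma_k-\varepsilon,\sigma_k]$ at which the inclusion holds and along which $\|x-y\|+\|x'\|/\be\to0$. Write $-x'(t_k)=a_k+\be(t_k)b_k$ with $a_k\in Ay(t_k)$ and $b_k\in Fy(t_k)$.

For $u\in S$ we have $\ip{a_k}{y(t_k)-u}\le\ip{-x'(t_k)}{y(t_k)-u}$. Since $\{y(t_k)\}$ is bounded, \eqref{interior} gives $\|a_k\|=O(1+\|x'(t_k)\|)$. Therefore $b_k\to0$. By Lemma \ref{path}(ii), $x(t_k)-c_k\to0$, where $c_k=P_Cx(t_k)$.

The points $c_k$ and the sets $Ac_k$ are bounded independently of $k$ and $\varepsilon$. Integrating \eqref{test} with $c=c_k$ over $[t_k,\sigma_k]$ gives $\limsup_k\dist^2(x(\sigma_k),C)=O(\varepsilon)$. Now let $\varepsilon\to0$.

\textbf{Step 2: local averages lead to a solution.}
By Step 1, $\bar x\in C$. Let $\Phi=C\cap(\bar x+\ker P)$. We have $Px(\sigma_k+\tau)-Px(\sigma_k)\to0$, uniformly for bounded $\tau$. Hence all weak cluster points of $\{x(\sigma_k+\tau)\}_k$ lie in $\Phi$.

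For $T>0$, let $m_T$ be a weak cluster point of the averages $T^{-1}\int_0^Tx(\sigma_k+\tau)\,d\tau$. Convexity of $\dist(\cdot,C)$ and dominated convergence show that $m_T\in\Phi$. Integration of \eqref{test} gives
$$\ip{a_c}{m_T-c}\le T^{-1}\sup E_c,\quad\forall c\in C,\ a_c\in Ac .$$
Let $\bar u\in\Phi$ be a cluster point of the bounded family $\{m_T\}$ as $T\to\infty$. Then $\bar u\in S$ by \eqref{minty}.

\textbf{Step 3: $\bar x=\bar u$.}
Suppose that $d=\bar x-\bar u\neq0$. Put $c=\bar u+d/2\in C$, pick $a_c\in Ac$, and set
$$\mu=\ip{a_c}{d},\qquad\xi(z)=\frac{\ip{z-\bar u}{d}}{\|d\|^2},\qquad\xi_k(\tau)=\xi(x(\sigma_k+\tau)).$$
Then $\mu\ge0$ by \eqref{minty}, and $\xi_k(0)\to1$. Moreover,
\begin{equation}\label{line}
\ip{a_c}{z-c}\ge\mu\big(\xi(z)-\tfrac12\big),\quad\forall z\in\Phi .
\end{equation}
In fact equality holds, because $\Phi\subset\bar u+\R d$. By Step 2, the negative part of $\ip{a_c}{x(\sigma_k+\tau)-c}-\mu(\xi_k(\tau)-\frac12)$ tends to $0$ for each $\tau$. It is also uniformly bounded.

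Next, $E_c-E_{\bar u}=\|d\|^2(\frac18-\frac12\xi(x))$, and $E_{\bar u}$ converges by Proposition \ref{fejer}. So, for fixed $T$, integration of \eqref{test} gives
$$\xi_k(\tau)\ge1+\frac{2\mu}{\|d\|^2}\int_0^\tau\Big(\xi_k-\frac12\Big)-o(1),\quad\text{uniformly for }\tau\in[0,T].$$
At a first time with $\xi_k(\tau)=1/2$ the integral is non-negative, so for large $k$ there is no such time in $[0,T]$. Thus $\xi_k>1/2$ on $[0,T]$, and $\xi(m_T)\ge1/2$. This holds for every $T$, contradicting $\xi(\bar u)=0$.
\end{proof}

\begin{corollary}\label{principle}
Let $(x,y)$ and $P$ be as in Proposition \ref{cluster}. Suppose that, for a constant $\kappa'$ and a positive function $\eta$,
\begin{equation}\label{slow}
\big(\|Px'\|+\|x'\|/\be\big)^2\le\kappa'D/\eta\quad\text{almost everywhere}.
\end{equation}
Then $x(s)$ converges weakly to a point of $S$ in each of the following cases:
\begin{enumerate}
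\item[(i)] $\inf\eta>0$;
\item[(ii)] $\dim\hi<\infty$, $\eta$ has bounded variation and $\int_0^\infty\eta\,ds=\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
In case (i), every sequence tending to $\infty$ is quiet, and Lemma \ref{opial} applies.

In case (ii), fix $k\ge1$ and let $I_j=[2jk,2(j+1)k]$. Bounded variation and $\int\eta=\infty$ give $\sum_j\inf_{I_j}\eta=\infty$. On the other hand,
$$\sum_j\big(\inf_{I_j}\eta\big)\int_{I_j}D/\eta\le\int_0^\infty D<\infty .$$
Hence some $I_j$ satisfies $\int_{I_j}D/\eta\le1/k$. Let $\sigma_k$ be its midpoint. The sequence $\{\sigma_k\}$ is quiet by the Cauchy--Schwarz inequality. So $x$ has a cluster point in $S$, and it converges to that point by Proposition \ref{fejer}.
\end{proof}

\subsection{Bilinear lower levels}

\begin{theorem}\label{disc}
Let the lower level be bilinear, of order $\theta$, with $\nu\le1$. Let $\{x_n\}$ be generated by Algorithm \ref{alg1}, where
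\begin{enumerate}
\item[(a)] $\sum_n\rho_n\la_n^2=\infty$ and $\sum_n\rho_n\la_n\be_n^{-\theta}<\infty$;
\item[(b)] $\sup_n\rho_n(1+\la_n^2\be_n^2L^2)<2$;
\item[(c)] $\dim\hi<\infty$ or $\inf_n\la_n>0$.
\end{enumerate}
Then $\{x_n\}$ converges weakly to a point of $S$.
\end{theorem}
\begin{proof}
Put $e_n=x_n-y_n$, $w_n=(I-\la_n\be_nQ)e_n$ and $\varepsilon=1-\frac12\sup_n\rho_n(1+\la_n^2\be_n^2L^2)$. Let $s_1=0$ and $s_{n+1}=s_n+\rho_n\la_n$. Since $\{\la_n\}$ is bounded, (a) gives $s_n\to\infty$. For $s=s_n+\la_n\tau$ with $0\le\tau<\rho_n$, define
\begin{equation}\label{interp}
x(s)=x_n-\tau w_n,\quad y(s)=y_n,\quad\be(s)=\be_n,\quad\varphi(s)=\tfrac12\tau(\rho_n-\tau)\|w_n\|^2,
\end{equation}
and $D(s)=\varepsilon\|e_n\|^2/\la_n$. By (a), $\be^{-\theta}$ is integrable. Lemma \ref{skew} gives $-x'\in(A+\be F)y$. From \eqref{W} and (b),
\begin{gather*}
\ip{x'}{y-x}-\varphi'=\la_n^{-1}\big(\ip{w_n}{e_n}-\tfrac12\rho_n\|w_n\|^2\big)\ge D,\\
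\|x-y\|^2=\|e_n\|^2-2\tau\|e_n\|^2+\tau^2\|w_n\|^2\le\|e_n\|^2=\la_nD/\varepsilon,\\
\varphi(s)\le(\rho_n-\tau)\|e_n\|^2=\varepsilon^{-1}\textstyle\int_s^{s_{n+1}}D .
\end{gather*}
Thus $(x,y)$ is dissipative.

Let $P$ be the projection onto $\ker Q$. The condition $\nu\le1$ is then the geometric hypothesis of Proposition \ref{cluster}. Since $PQ=0$, we have $Pw_n=Pe_n$, and so
\begin{equation}\label{key}
\|Px'\|+\frac{\|x'\|}{\be}\le\Big(1+\frac1{\be_n}+\la_nL\Big)\frac{\|e_n\|}{\la_n}.
\end{equation}
This is \eqref{slow} with $\eta=\la_n$ on $[s_n,s_{n+1})$. As $\int\eta\,ds=\sum\rho_n\la_n^2$, Corollary \ref{principle} completes the proof.
\end{proof}

For example, $\la_n=1$, $\be_n=\sqrt n$ and $\rho_n=1/(2+nL^2)$ satisfy (a)--(c) for every $\theta$. The next theorem shows that the bound on $\nu$ is exact.

\begin{theorem}\label{discneg}
Let the lower level be bilinear, with $\ran Q$ closed and $\nu\ge2$. There is a regular $g$ with $S\ne\emptyset$ which has the following property. Whenever
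$$\sum_n\rho_n\la_n/\be_n<\infty\quad\text{and}\quad\rho_n(1+\la_n^2\be_n^2L^2)<1,\ \forall n,$$
there is a non-empty open set of starting points for which the sequence $\{x_n\}$ of Algorithm \ref{alg1} has no weak cluster point in $S$.
\end{theorem}
\begin{proof}
The set $C$ contains a disc $\{u+\zeta:\zeta\in\Pi,\ \|\zeta\|\le r\}$, where $\Pi\subset\ran Q$ is a two-dimensional subspace and $r>0$. Let $R$ be the rotation by $\pi/2$ on $\Pi$, extended by zero on $\Pi^\perp$. Define
\begin{equation}\label{rot}
g(x,y)=\ip{R(x-u)}{y-x}.
\end{equation}
Then $u\in S$. If $x\in S$, testing with $u\pm\zeta$ gives $R(x-u)=0$. Hence $S\subset u+\Pi^\perp$.

Choose $\omega>0$ with $\|Qz\|\ge\omega\|z\|$ on $\ran Q$. Let $G(\la,\be)$ be the restriction of $\la(I-\la\be Q)^{-1}$ to $\ran Q$. Its partial derivatives are $\partial_\la G=(I-\la\be Q)^{-2}$ and $\partial_\be G=GQG$. By \eqref{W},
\begin{equation}\label{G}
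\|G\|\le\frac1{\omega\be},\qquad\|\partial_\la G\|\le1,\qquad\|\partial_\be G\|\le\frac{L}{\omega^2\be^2}.
\end{equation}
So the operators $G_n=G(\la_n,\be_n)$ tend to $0$, and $\sum_n\|G_{n+1}-G_n\|<\infty$.

Fix $\zeta\in\Pi$ with $\|\zeta\|=r$. With $s_n=\sum_{j<n}\rho_j\la_j$, put
$$\zeta_n=e^{-s_nR}\zeta,\qquad\tilde x_n=u+\zeta_n+G_nR\zeta_n .$$
Since $0\in F(u+\zeta_n)$, we have
$$(I-\la_n\be_nQ)(\tilde x_n-u-\zeta_n)=\la_nR\zeta_n\in\la_n(A+\be_nF)(u+\zeta_n).$$
Let $h_n$ be the map of Lemma \ref{skew} for $(\la_n,\be_n)$. That lemma gives $h_n(\tilde x_n)=-\la_nR\zeta_n$. Therefore
$$\|\tilde x_{n+1}-\tilde x_n-\rho_nh_n(\tilde x_n)\|\le r\Big(\tfrac12\rho_n^2\la_n^2+\|G_{n+1}-G_n\|+\frac{\rho_n\la_n}{\omega\be_n}\Big).$$
These errors are summable, because $\rho_n\la_n\le1/(2L\be_n)$.

Choose $n_0$ so that the errors from $n_0$ on sum to less than $r/4$, and $\|G_n\|\le1/4$ for $n\ge n_0$. The maps $I+\rho_nh_n$ are nonexpansive homeomorphisms. Thus the starting points with $\|x_{n_0}-\tilde x_{n_0}\|<r/4$ form a non-empty open set. For these points $\|x_n-\tilde x_n\|<r/2$, and hence $\|P_\Pi(x_n-u)\|\ge r/4$, for all $n\ge n_0$. Since $P_\Pi$ has finite rank, the last inequality passes to weak cluster points.
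\end{proof}

\subsection{General monotone lower levels}

We can arrange the geometric hypothesis of Proposition \ref{cluster} by adding a second copy of the variable, on which $B$ does not act.

\begin{algo}[Anchored FBF algorithm]\label{alg2}
Choose $x_1,z_1\in\hi$. For $n\ge1$, compute
\begin{align*}
y_n&=J^g_{\la_n/(1+\la_n)}\Big(\frac{x_n-\la_n\be_nBx_n+\la_nz_n}{1+\la_n}\Big),\\
x_{n+1}&=y_n+\la_n\be_n(Bx_n-By_n),\qquad z_{n+1}=z_n+\la_n(y_n-z_n).
\end{align*}
\end{algo}

\begin{theorem}\label{anchor}
Let $B$ be monotone and $L$-Lipschitz, and let the lower level have order $\theta$. Suppose that
\begin{enumerate}
\item[(a)] $\la_n\le1$, $\sum_n\la_n=\infty$ and $\sum_n\la_n\be_n^{-\theta}<\infty$;
\item[(b)] $0<\inf_n\la_n\be_n\le\sup_n\la_n\be_n<1/L$.
\end{enumerate}
Then the sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ of Algorithm \ref{alg2} converge weakly to the same point of $S$.
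\end{theorem}
\begin{proof}
On $\hi\times\hi$, consider the BEP with data
$$\hat K=\{(y,y):y\in K\},\qquad\hat B(x,z)=(Bx,0),\qquad\hat g((x,z),(x',z'))=g(x,x').$$
The bifunction $\hat g$ is regular, with extension domain $K'\times\hi$. The sets $\hat C$ and $\hat S$ are the diagonal copies of $C$ and $S$, and
$$(\hat A+\be\hat F)(y,y)=\{(b_1,b_2):b_1+b_2\in(A+\be F)y\}.$$
Both components of $(I+\be\hat F)^{-1}(x,z)$ equal $J^f_{\be/2}((x+z)/2)$. So the new lower level also has order $\theta$.

Set $e_n=x_n-y_n$, $w_n=e_n-\la_n\be_n(Bx_n-By_n)$, and
$$\hat x_n=(x_n,z_n),\qquad\hat y_n=(y_n,y_n),\qquad\hat w_n=(w_n,\la_n(z_n-y_n)).$$
The algorithm says that $\hat x_{n+1}=\hat x_n-\hat w_n$ and $\hat w_n\in\la_n(\hat A+\be_n\hat F)\hat y_n$. Let
$$\Delta_n=\|e_n\|^2+\la_n\|z_n-y_n\|^2,\qquad\varepsilon=\tfrac12\big(1-\sup_n\la_n^2\be_n^2L^2\big).$$
Then $\|\hat w_n\|^2\le4\Delta_n$ and $\|\hat x_n-\hat y_n\|^2\le\Delta_n/\la_n$. Also,
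$$\ip{\hat w_n}{\hat x_n-\hat y_n}-\tfrac12\|\hat w_n\|^2=\tfrac12\big(\|e_n\|^2-\|e_n-w_n\|^2\big)+\big(\la_n-\tfrac12\la_n^2\big)\|z_n-y_n\|^2\ge\varepsilon\Delta_n .$$

Interpolate the hatted variables as in \eqref{interp}, with $\rho_n=1$, and put $D=\varepsilon\Delta_n/\la_n$. The preceding estimates give
$$\ip{\hat x'}{\hat y-\hat x}\ge D+\varphi',\qquad\|\hat x-\hat y\|^2\le9\Delta_n/\la_n,\qquad\varphi\le2(1-\tau)\Delta_n .$$
Hence $(\hat x,\hat y)$ is dissipative. The projection $P(x,z)=(0,z)$ is injective on $\hat C$, and
$$\|P\hat x'\|^2=\|z_n-y_n\|^2\le\frac{\Delta_n}{\la_n},\qquad\frac{\|\hat x'\|^2}{\be_n^2}\le\frac{4\Delta_n}{\la_n^2\be_n^2}.$$
By (b) and $\la_n\le1$, inequality \eqref{slow} holds with $\eta=1$. Corollary \ref{principle} gives $\hat x_n\rightharpoonup(u,u)$ for some $u\in S$. Finally, $\varepsilon\sum\Delta_n=\int D<\infty$, so $x_n-y_n\to0$.
\end{proof}

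\begin{remark}
The choice $\la_n=1/n$, $\be_n=n/(2L)$ satisfies (a) and (b) for every $\theta$. By Lemma \ref{order}, it works for all semialgebraic lower levels and under any H\"older error bound. The exponent need not be known, $g$ need not be semialgebraic, and the sets $K$, $S_f$ and $S$ may be unbounded.
\end{remark}

\section{Forward-backward-forward method from continuous perspective}\label{sec4}

We return to system \eqref{dyn} with a bilinear lower level. The functions $\la,\be:[0,\infty)\to(0,\infty)$ are locally absolutely continuous. We assume that $\la$ has bounded variation and that $\be$ is nondecreasing with limit $\infty$. No bound is placed on $\la\be$.

\subsection{Existence and uniqueness of the trajectory}

\begin{proposition}\label{exist}
For each $t_0\ge0$ and $x_0\in\hi$, system \eqref{dyn} has a unique solution on $[0,\infty)$ with $x(t_0)=x_0$. The distance between two solutions is nonincreasing.
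\end{proposition}
\begin{proof}
The system reads $\dot x=h_t(x)$, where $h_t$ is the map of Lemma \ref{skew} for $(\la(t),\be(t))$. This field is continuous in $t$ and globally Lipschitz in $x$, with the locally bounded constant $1+\la^2\be^2L^2$. The Cauchy--Lipschitz theorem therefore applies in both directions of time. The last claim follows from the monotonicity of $-h_t$.
\end{proof}

\subsection{Convergence of the trajectory}

\begin{theorem}\label{cont}
Let the lower level be bilinear, of order $\theta$, with $\nu\le1$. Suppose that
\begin{enumerate}
\item[(a)] $\int_0^\infty\la^2dt=\infty$ and $\int_0^\infty\la\be^{-\theta}dt<\infty$;
\item[(b)] $\dim\hi<\infty$ or $\inf\la>0$.
\end{enumerate}
Then every trajectory $x(t)$ of \eqref{dyn} converges weakly to a point of $S$, and $\int_0^\infty\|x-y\|^2dt<\infty$.
\end{theorem}
\begin{proof}
Use the time $s(t)=\int_0^t\la$, which tends to $\infty$, and put $e=x-y$. By Lemma \ref{skew},
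$$-x'=\la^{-1}(I-\la\be Q)e\in(A+\be F)y,\qquad\ip{x'}{y-x}=\|e\|^2/\la .$$
So $(x,y)$ is dissipative with $\varphi=0$ and $D=\|e\|^2/\la$. For the projection $P$ onto $\ker Q$, estimate \eqref{key} holds with $\la,\be,e$ in place of $\la_n,\be_n,e_n$. Since $\int\la\,ds=\int\la^2dt$, Corollary \ref{principle} applies with $\eta=\la$. Finally, $\int\|e\|^2dt=\int D\,ds<\infty$.
\end{proof}

In particular, $\la=1$ and $\be(t)=e^t$ work for every $\theta$.

\begin{theorem}\label{contneg}
Let the lower level be bilinear, with $\ran Q$ closed and $\nu\ge2$, and let $g$ be given by \eqref{rot}. If $\int_0^\infty\la/\be\,dt<\infty$, there is a non-empty open set of initial points whose trajectories have no weak cluster point in $S$.
\end{theorem}
\begin{proof}
We use the notation from the proof of Theorem \ref{discneg}. Set
$$\zeta(t)=e^{-s(t)R}\zeta,\qquad\tilde x(t)=u+\zeta(t)+G(\la(t),\be(t))R\zeta(t),$$
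where $s(t)=\int_0^t\la$. As before, $h_t(\tilde x)=-\la R\zeta(t)=\dot\zeta(t)$. By \eqref{G},
$$\|\dot{\tilde x}-h_t(\tilde x)\|\le r\Big(|\dot\la|+\frac{L\dot\be}{\omega^2\be^2}+\frac{\la}{\omega\be}\Big),$$
and the right-hand side is integrable. Choose $t_0$ so that its integral over $[t_0,\infty)$ is less than $r/4$, and $\|G\|\le1/4$ there.

By Proposition \ref{exist}, the initial points with $\|x(t_0)-\tilde x(t_0)\|<r/4$ form a non-empty open set. For these points, monotonicity of $-h_t$ gives $\|x(t)-\tilde x(t)\|<r/2$ for $t\ge t_0$. Hence $\|P_\Pi(x(t)-u)\|\ge r/4$, whereas $S\subset u+\Pi^\perp$.
\end{proof}

\begin{remark}
Skewness cannot be weakened to linearity. Let $\hi=\R^d$, $K=\{0\}$, $g=0$, and let $B$ be a monotone matrix that is not skew. Then $\operatorname{tr}B>0$, and \eqref{dyn} becomes $\dot x=(\la\be B-I)x$. If $\la\be\to\infty$, Liouville's formula shows that some trajectory is unbounded.
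\end{remark}

\section{Application to bilinear saddle point problems}\label{sec5}

Let $U\subset\R^m$ and $V\subset\R^n$ be polyhedra. Consider
$$\min_{u\in U}\max_{v\in V}\ \Gamma(u,v),\qquad\Gamma(u,v)=u^TMv+a^Tu+b^Tv,$$
normalized by $\|M\|\le L=1$. Here $K=U\times V$ and $B(u,v)=(Mv+a,-M^Tu-b)$. The saddle points form a product $S_f=U^*\times V^*$. Since $\ran Q=\ran M\times\ran M^T$, we have $\nu=\nu_1+\nu_2$, where
$$\nu_1=\dim\big(\spn(U^*-U^*)\cap\ran M\big),\qquad\nu_2=\dim\big(\spn(V^*-V^*)\cap\ran M^T\big).$$
Call $g$ \emph{separable} if
$$g((u,v),(u',v'))=\ip{A_1u}{u'-u}+\ip{A_2v}{v'-v}$$
for continuous monotone maps $A_1$ on $\R^m$ and $A_2$ on $\R^n$. Upper levels of this form are the ones used in \cite[Section 5]{MGV}. We say that a method \emph{converges for $g$} if, from every initial point, $x$ tends to a point of $S$.

\begin{corollary}\label{final}
Let $\la$ and $\be$ be as in Section \ref{sec4}.
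\begin{enumerate}
\item[(i)] System \eqref{dyn} converges for all regular $g$ and all games with $U=\R^m$, $V=\R^n$, in all dimensions, if and only if \eqref{sharp} holds.
\item[(ii)] Assume \eqref{sharp} and fix a game. The system converges for all regular $g$ if and only if $\nu_1+\nu_2\le1$.
\item[(iii)] Assume \eqref{sharp} and fix a game. The system converges for all separable $g$ if and only if $\max\{\nu_1,\nu_2\}\le1$.
\end{enumerate}
The same statements hold for Algorithm \ref{alg1} with $\rho_k(1+\la_k^2\be_k^2)<1$, when \eqref{sharp} is replaced by $\sum_k\rho_k\la_k^2=\infty$ and $\sum_k\rho_k\la_k/\be_k<\infty$.
\end{corollary}
\begin{proof}
The lower level has order $1$ by Lemma \ref{order}(iii). So (ii) follows from Theorems \ref{cont} and \ref{contneg}, or from Theorems \ref{disc} and \ref{discneg} for the algorithm. For an unconstrained game, $S_f$ is a translate of $\ker Q$, so $\nu=0$. This gives sufficiency in (i). Necessity is shown in Example \ref{ex1} below.

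For (iii), suppose first that some $\nu_i\ge2$. Then the plane $\Pi$ can be chosen inside one factor, and \eqref{rot} is separable.

Conversely, let $\nu_1,\nu_2\le1$ and let $g$ be separable. It suffices to recover the conclusion of Proposition \ref{cluster}, the only place where the bound on $\nu$ was used. Steps 1 and 2 of its proof are unchanged. Now $\Phi=\Phi_1\times\Phi_2$, with each $\Phi_i$ contained in a line. If $\bar x\ne\bar u$, we may assume $\bar x_1\ne\bar u_1$. In Step 3, take $d=(\bar x_1-\bar u_1,0)$. Then $c=\bar u+d/2\in C$ and $\xi(\bar x)=1$. For $z\in\Phi$,
$$\ip{a_c}{z-c}=\mu\big(\xi(z)-\tfrac12\big)+\ip{A_2\bar u_2}{z_2-\bar u_2}.$$
The last term is non-negative, because $\bar u\in S$ and $(\bar u_1,z_2)\in C$. So \eqref{line} holds, and the rest of Step 3 applies.
\end{proof}

\begin{example}\label{ex1}
Take $U=\R^4$, $V=\R$ and
$$\Gamma(u,v)=u_4v,\qquad A_1u=(-u_2,u_1,-u_4,u_3),\qquad A_2v=1 .$$
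Then $S_f=\{u_4=v=0\}$, and $S$ is the $u_3$-axis. For $y\in\R^5$,
$$(A+\be B)y=(-y_2,\ y_1,\ -y_4,\ y_3+\be y_5,\ 1-\be y_4).$$
The trajectory $x=(u,v)$ satisfies $\dot x=-\la(A+\be B)y$. Condition \eqref{sharp} can fail in two ways.

\textbf{Case I:} $\int\la/\be=\infty$. Eliminating $y_4$ gives
$$\dot u_3-\frac{\dot v}{\be}=\frac\la\be .$$
Suppose that $x$ is bounded. Since $1/\be$ is nonincreasing, integration by parts shows that the integral of the left-hand side over $[0,t]$ stays bounded. This is impossible, so every trajectory is unbounded. For Algorithm \ref{alg1}, summation by parts gives the same conclusion when $\sum\rho_k\la_k/\be_k=\infty$.

\textbf{Case II:} $\int\la^2<\infty$. The complex variable $\zeta=u_1+iu_2$ satisfies $\dot\zeta=-i\la\zeta/(1+i\la)$. Hence
$$|\zeta(t)|=|\zeta(0)|\exp\Big(-\int_0^t\frac{\la^2}{1+\la^2}\Big).$$
If $\zeta(0)\ne0$, the trajectory stays away from $S$. For Algorithm \ref{alg1}, each step multiplies $|\zeta|^2$ by the positive number $1-\rho_k(2-\rho_k)\la_k^2/(1+\la_k^2)$. The conclusion is the same when $\sum\rho_k\la_k^2<\infty$.

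If $\la\be$ is bounded, then $\la^2=O(\la/\be)$, so one of the two cases occurs. Thus, under Tseng's bound and with a nondecreasing penalty, both the system and the algorithm of \cite{MGV} fail to converge to a solution of this problem from almost every initial point. With $\la=1$ and $\be(t)=1+t^2$, every trajectory converges to a solution.
\end{example}

\begin{example}\label{ex2}
Once (I) is dropped, the Fitzpatrick condition is neither necessary nor sufficient for convergence. For a bilinear lower level and $c\in S_f$, the supremum in \eqref{fitz} equals
$$\sup_{y\in K}\ip{p/\be-Bc}{y-c}.$$
For an unconstrained game $Bc=0$, so it is infinite for every $p\ne0$. In particular, \eqref{fitz} fails in Example \ref{ex1} for all parameters.

Now take $U=[0,1]^2$, $V=[-1,1]^2$ and
$$\Gamma(u,v)=u^Tv+2(u_1+u_2),\qquad A_1=0,\qquad A_2v=(-v_2,v_1).$$
Then $S_f=\{0\}\times V$, $S=\{0\}$ and $\nu_2=2$. For $c=(0,v)\in S_f$ we have $Bc=(v_1+2,v_2+2,0,0)$ and $N_{S_f}(c)=\R^2\times N_V(v)$. The supremum therefore vanishes as soon as $\be\ge\|p\|$, and \eqref{fitz} holds. Nevertheless, Theorem \ref{contneg} shows that convergence fails whenever $\int\la/\be<\infty$.

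On the product of this problem with Example \ref{ex1}, system \eqref{dyn} decouples. It therefore fails to converge for every choice of parameters allowed in Section \ref{sec4}. Algorithm \ref{alg2} converges on the same product by Theorem \ref{anchor}.
\end{example}

\end{document}
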